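# Agnostic Learning with Query Feedback: A Staircase Below Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiclass learning with query feedback, an example reveals only whether its label lies in one subset, picked by the learner from a fixed family. Hutton, Melrod and Shao bound the realizable sample complexity by $\widetilde O(D^2/\varepsilon)$, where $D$ is their query dimension, and ask about the agnostic setting. We determine how far their bound extends to the guarantee $c\cdot\mathrm{opt}+\varepsilon$. For $c<2$, learning can be impossible. Even among families that permit $c=1$, the worst-case cost on $K$ labels is superexponential, and it forms an infinite staircase: for expected error, small constant $\varepsilon$, and $2-\frac1r\le c<2-\frac1{r+1}$, it equals $K^{(1+o(1))K/r}$. The lower bound holds for balanced families with $D=\Theta(\log K)$. At $c=2$ the cost becomes polynomial. We give a proper learner that uses $\widetilde O(D^2/\varepsilon^2)$ examples for $c=2$ and $\widetilde O(D^2/\varepsilon)$ for every fixed $c>2$.

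## 1 Introduction

In multiclass PAC learning with bandit feedback, the learner guesses one of $K$ labels for each training example and is told whether the guess was right. Hutton, Melrod and Shao (2026) generalize this to *query feedback*. A family $\mathcal Q$ of label subsets is fixed, and for each example the learner may ask whether the label belongs to one member of $\mathcal Q$. They introduce the query dimension $D$ and prove that $\widetilde O(D^2/\varepsilon)$ examples suffice. For *balanced* families, which can split any set of candidate labels into comparable parts, they obtain the near-optimal bound $\widetilde O(D/\varepsilon)$.

These results assume that some hypothesis is always right. Their motivating problem is to identify a bacterial species from the effect of a drug, and there two patients with the same symptoms may carry different species. The learner then faces a distribution over labels, of which it can measure only the masses of the available subsets. Queries that separate labels well may separate distributions very poorly.

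Formally, examples come from an arbitrary distribution on $\mathcal X\times\mathcal Y$, and $\mathrm{opt}$ is the least error in a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. The learner asks one query per example and must achieve error at most $c\cdot\mathrm{opt}+\varepsilon$, for a given approximation factor $c\ge1$. Hutton et al. list the agnostic setting among their open directions. We study the following question.

> *For which approximation factors does the query dimension still control the sample complexity, and how many examples does each smaller factor cost?*

The threshold is $c=2$. Below it, we determine the worst-case exponent of the sample complexity for every $c$. The exponent jumps at $3/2,\ 5/3,\ 7/4,\dots$ and is constant in between.

## 2 Overview and Main Results

Write $c_r:=2-1/r$ for integers $r\ge1$. The notation $\widetilde O$ hides factors polylogarithmic in $K$, $1/\varepsilon$ and the inverse failure probability $1/\delta$. Formal statements appear in Section 6.

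**Below factor two.** Finite query dimension does not guarantee learnability for any $c<2$ (Theorem 6.4). We therefore consider *spanning* families, whose response probabilities determine the label distribution. These are exactly the families under which every class of finite Natarajan dimension can be learned with $c=1$.

**Theorem 2.1 (The staircase).** *Fix $r\ge1$, $c\in[c_r,c_{r+1})$ and $0<\varepsilon<(c_{r+1}-c)/2$. Over all spanning families on $K$ labels and all classes with $D\le K$, the worst-case number of examples needed for expected error $c\cdot\mathrm{opt}+\varepsilon$ is*
$$K^{(1+o(1))K/r}\qquad(K\to\infty).$$
*The lower bound holds for a balanced family and a class with $D=\Theta(\log K)$.*

The hard problems need only $O(\log K)$ examples in the realizable setting. Their agnostic sample complexity is doubly exponential in $D$.

If the error bound must hold with a fixed probability greater than $1/2$, every step rises to the height of the first. The worst case is then $K^{(1+o(1))K}$ for every $c<2$ and all small constant $\varepsilon$.

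**From factor two on.** Here no spanning assumption is needed.

**Theorem 2.2 (Factor two, informal).** *For every class and family with $D<\infty$ and every $c\in[2,3]$, a proper learner achieves error $c\cdot\mathrm{opt}+\varepsilon$ with high probability from*
$$\widetilde O\!\left(\frac{D^2}{\varepsilon\,(c-2+\varepsilon)}\right)$$
*examples. For balanced families $D^2$ improves to $D$, and the resulting bound is optimal in the worst case up to logarithmic factors.*

Thus the realizable bounds of Hutton et al. survive, up to logarithms, for every fixed $c>2$. At $c=2$ they necessarily lose a factor $1/\varepsilon$, and for $c<2$ they fail.

### 2.1 Overview of the proofs

**Lower bound.** We construct $r+1$ label distributions, each placing mass about $1/2$ on its own label and spreading the rest thinly. A learner that cannot tell them apart has error about $1-\frac1{2(r+1)}$, which is $c_{r+1}\cdot\mathrm{opt}$. A spanning family must detect all $r$ independent differences between these distributions. We make each difference visible only through an ill-conditioned $0/1$ matrix on about $K/r$ labels, which reduces its signal to about $K^{-K/(2r)}$. A further $o(K)$ labels connect these pieces and make the family balanced.

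**Upper bound below two.** A determinant bound shows that at most $r-1$ directions can have a weaker signal than this. The learner ignores them. Distributions that it cannot distinguish then form a matrix of rank about $r$. Comparing the trace of that matrix with its rank shows that the ambiguity costs a factor of at most $c_r$. Minimax duality and exponential weights turn this inequality into a learner for an arbitrary class.

**Upper bound at two.** Where two hypotheses disagree, a separating query refutes exactly one of them. A minimum-distance rule based on these comparisons achieves factor two. However, the comparisons at one instance may involve $K-1$ different queries, and $K$ can be exponential in $D$. We query along only one random path of a decision tree. A comparison may now refute both hypotheses or neither, and we choose the path so that these two outcomes cancel on average.

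## 3 Related Work

**Bandit and query feedback.** Our starting point is Hutton et al. (2026), whose dimension extends the bandit DS dimension of Hanneke et al. (2026). We use their bound on identification depth. Agnostic guarantees with $c=1$ are known for singleton queries (Daniely et al., 2015; Erez et al., 2024, 2026). Cabannes et al. (2022) build stochastic gradients from subset queries, and Su et al. (2026) estimate the risk from uniformly random subsets of a given size. We know of no earlier work on the trade-off between approximation factor and sample size for general query families.

**Partial monitoring.** The spanning condition is a form of global observability (Bartók et al., 2014). Rustichini (1999) studies what remains achievable without observability. Lattimore and Szepesvári (2019) give a general exponential bound on the size of unbiased loss estimators, and our upper bound for $r=1$ is essentially this standard argument. The upper bounds for $r\ge2$ require the rank inequality of Section 5. Choosing a prediction and an estimator together by minimax follows Lattimore and Szepesvári (2020). Our lower bound uses the ill-conditioned matrices of Alon and Vu (1997).

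**Hypothesis selection and comparisons.** The last step of our factor-two learner is a minimum-distance rule in the manner of Yatracos (1985). Sharp approximation factors are known in density estimation (Bousquet et al., 2019), where expected and high-probability guarantees also differ (Aamand et al., 2026). Dudík et al. (2015) use exponential weights to choose comparisons between policies. Beygelzimer et al. (2009) show that the usual reduction to a label tree is inconsistent under noise.

## 4 Model

Let $|\mathcal Y|=K$ and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contain at least two hypotheses. We take $\mathcal X$ countable to avoid questions of measurability. For a vector $v\in\mathbb R^{\mathcal Y}$, write $v(A):=\sum_{y\in A}v(y)$.

### 4.1 Agnostic learning with query feedback

In round $t$, a pair $(x_t,y_t)$ is drawn independently from an unknown distribution $\mathcal D$. The learner sees $x_t$, picks $Q_t\in\mathcal Q$ using its history and private randomness, and receives $b_t=\mathbf 1\{y_t\in Q_t\}$. It finally outputs $\widehat h\colon\mathcal X\to\mathcal Y$, and it is *proper* if always $\widehat h\in\mathcal H$. Put $L(h):=\Pr_{\mathcal D}[h(X)\ne Y]$ and $\mathrm{opt}:=\inf_{h\in\mathcal H}L(h)$.

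**Definition 4.1 (Agnostic sample complexity).** Let $m^c_{\mathcal Q}(\mathcal H;\varepsilon)$ be the least number of rounds in which some learner guarantees $\mathbf E L(\widehat h)\le c\cdot\mathrm{opt}+\varepsilon$ for every $\mathcal D$. Define $m^c_{\mathcal Q}(\mathcal H;\varepsilon,\delta)$ in the same way for the guarantee $\Pr[L(\widehat h)>c\cdot\mathrm{opt}+\varepsilon]\le\delta$.

Since errors are at most one, $m^c_{\mathcal Q}(\mathcal H;\varepsilon)\le m^c_{\mathcal Q}(\mathcal H;\varepsilon/2,\varepsilon/2)$.

### 4.2 Parameters of the query family

A *$\mathcal Q$-decision tree* has a query $A_u\in\mathcal Q$ at each internal node $u$. A label $y$ moves from $u$ to the child $u_b$ with $b=\mathbf 1\{y\in A_u\}$. The tree *identifies* $C\subseteq\mathcal Y$ if the labels of $C$ reach distinct leaves.

Following Hutton et al., let $\rho(C)$ be the infimum of $\mathrm{depth}\cdot(|C|-1)/(k-1)$ over trees in which $C$ reaches $k\ge2$ leaves, with $\rho(C)=0$ for singletons. The *query dimension* is
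$$D:=\sup\ \sum_{i=1}^n\ \min_{v\in W}\rho\bigl(\{u_i:u\in W,\ u_{-i}=v_{-i}\}\bigr),$$
where the supremum ranges over distinct $x_1,\dots,x_n$ and nonempty $W\subseteq\mathcal H|_{x_{1:n}}$.

Let $d$ be the Natarajan dimension of $\mathcal H$. Let $\tau$ be the least depth that suffices to identify each set $\mathcal H(x):=\{h(x):h\in\mathcal H\}$.

**Fact 4.2 (Hutton et al., 2026, Section 5).** *Every nonempty $C$ has $\rho(C)\ge\log_2|C|$. If $D<\infty$, then $d\le D$ and $\tau=O(D\log K)$.*

The family is *$\beta$-balanced* for $\mathcal H$ if every $C\subseteq\mathcal H(x)$ with $|C|\ge2$ has a query that leaves at least $\beta|C|$ of its labels on each side. Repeated splitting then gives $\tau\le\lceil\beta^{-1}\ln K\rceil$.

**Definition 4.3 (Spanning family).** The family $\mathcal Q$ is *spanning* if the indicators of its members, together with the all-ones vector, span $\mathbb R^{\mathcal Y}$.

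Without this condition, the constant functions cannot be learned with $c=1$. Indeed, take a small nonzero $v$ orthogonal to all these vectors. The distributions $\mathrm{Unif}(\mathcal Y)\pm v$ produce identical responses. Any learner has average accuracy $1/K$ on them, although each has a label of mass greater than $1/K$.

## 5 The Geometry of Spanning Families

We first bound how much a spanning family can hide about a label distribution. We then construct a balanced family that hides this much. The verification that it is spanning and balanced appears in Appendix B.

### 5.1 A rank inequality

Let $\mathcal Q$ be spanning and let $1\le r<K$. Choose an invertible matrix $B\in\{0,1\}^{K\times K}$, with columns $B_y$ indexed by labels, each of whose rows is a query indicator or the all-ones vector. Let $\sigma_r$ be its $r$-th smallest singular value.

**Lemma 5.1.** *We have $\sigma_r^{-2}\le eK^{K/r-1}$.*

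**Proof.** The squared singular values sum to at most $K^2$, and $\det B$ is a nonzero integer. Applying the AM–GM inequality to the largest $K-r$ of them gives
$$1\le(\det B)^2\le\sigma_r^{2r}\Bigl(\frac{K^2}{K-r}\Bigr)^{K-r}\le\sigma_r^{2r}K^{K-r}e^r.\qquad\blacksquare$$

In the next proposition, think of $a\sim\pi$ as a competitor's prediction and of $p_a$ as the law of the true label given $a$. If the queries barely distinguish the $p_a$, then a single label is almost $c_r$-competitive.

**Proposition 5.2 (Rank inequality).** *Let $\pi$ and $p_a$, for $a\in\mathcal Y$, be distributions on $\mathcal Y$. Put $\bar p:=\sum_a\pi_ap_a$ and $\Lambda:=2+2/\sigma_r$. Then*
$$1-\max_y\bar p(y)\le c_r\sum_a\pi_a\bigl(1-p_a(a)\bigr)+\Lambda\sum_a\pi_a\|B(p_a-\bar p)\|_2.$$

**Proof.** Write
$$\kappa:=\max_y\bar p(y),\qquad s:=\sum_a\pi_ap_a(a),\qquad \xi_a:=\|B(p_a-\bar p)\|_2,\qquad \xi:=\sum_a\pi_a\xi_a.$$
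Let $V$ be the span of the right singular vectors for the $r-1$ smallest singular values. Let $e_a$ be the component of $p_a-\bar p$ orthogonal to $V$. Then $\|e_a\|_\infty\le\|e_a\|_2\le\xi_a/\sigma_r$.

Consider the matrix $J_{ay}:=\pi_a(p_a(y)-e_a(y))$. Its rows lie in $V+\mathbb R\bar p$, so it has at most $r$ nonzero eigenvalues, counted with multiplicity. Their moduli are bounded by the largest absolute column sum, which is at most $\kappa+\xi/\sigma_r$. The trace is at least $s-\xi/\sigma_r$. Hence
$$\kappa\ge s/r-2\xi/\sigma_r.\tag{5.1}$$

Set $s'_a:=\max\{0,p_a(a)-\xi_a\}$ and $s':=\sum_a\pi_as'_a$, so that $s-\xi\le s'\le s$. Since $c_r\le2$, it suffices to prove
$$1-\kappa\le c_r(1-s')+2\xi/\sigma_r.\tag{5.2}$$
If $r=1$ or $s'\le1/2$, then $1-s'/r\le c_r(1-s')$, and (5.2) follows from (5.1).

Suppose now that $r\ge2$ and $s'>1/2$. Choose $a$ with $s'_a>1/2$. For each $b\ne a$, some row of $B$ separates $a$ from $b$, because $B$ is invertible. Let $A$ be the support of this row or its complement, whichever contains $a$. Then
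$$p_a(a)\le\bar p(A)+\xi_a,\qquad p_b(b)\le1-\bar p(A)+\xi_b,$$
so $s'_a+s'_b\le1$. With $u:=1-\pi_a$ and $v:=1-s'_a<1/2$, this gives
$$\tfrac12<s'\le(1-u)(1-v)+uv=\tfrac12+\tfrac12(1-2u)(1-2v).$$
Thus $u<1/2$, and therefore $4uv\le u+v$. Finally $\kappa\ge\pi_as'_a$, so
$$1-\kappa\le u+v-uv\le\tfrac32(u+v-2uv)\le\tfrac32(1-s')\le c_r(1-s').\qquad\blacksquare$$

### 5.2 An ill-conditioned balanced family

**Proposition 5.3.** *Fix $r\ge1$. For all large $K$, there are distributions $p_0,\dots,p_r$ on $\mathcal Y$, distinct labels $a_0,\dots,a_r$, a family $\mathcal Q$, and a number $\gamma\le K^{-(1-o(1))K/(2r)}$ with the following properties.*

1. *For each $j$, $p_j(a_j)=\frac12-o(1)$ and $\max_{y\ne a_j}p_j(y)=o(1)$.*
2. *For each $A\in\mathcal Q$, either all $p_j(A)$ are equal, or $p_0(A)\in[\frac13,\frac23]$ and $|p_j(A)-p_0(A)|\le\gamma$ for all $j$.*
3. *The family $\mathcal Q$ is spanning.*
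4. *Every $C\subseteq\mathcal Y$ with $|C|\ge2$ has a query that leaves at least $|C|/30$ of its labels on each side.*

**Proof.** Put $\ell:=2\lceil\sqrt K\rceil$ and $k:=\lceil36\ln K\rceil$. Divide the labels into five parts:

- heavy labels $H=\{a_0,\dots,a_r\}$;
- light labels $S$, split into blocks $S_0,\dots,S_r$ of size $\ell$;
- correction labels $Z=\{z_i^+,z_i^-:i\in[k]\}$;
- one slack label $z_0$;
- the set $G$ of the remaining $K-O_r(\sqrt K)$ labels.

Choose disjoint $G_1,\dots,G_r\subseteq G$ of size $n:=\lfloor|G|/r\rfloor$, and identify each with $[n]$.

Also choose $F_1,\dots,F_k\subseteq G$ so that every pair of labels in $G$ is separated by at least $k/3$ of these sets. Such sets exist: for uniformly random subsets, Hoeffding's inequality bounds the failure probability of each pair by $e^{-k/18}\le K^{-2}$.

*The hidden vector.* By the theorem of Alon and Vu (Fact A.1), there is an invertible $\Xi\in\{0,1\}^{n\times n}$ whose inverse has an entry of modulus $\chi_n=n^{(1/2+o(1))n}$. Set $\gamma:=1/\chi_n$. This has the required size because $n=(1-o(1))K/r$.

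Take the column of $\Xi^{-1}$ containing that entry. Choose its sign so that its positive part has at least the mass of its negative part. The positive part then has mass at least $\chi_n$, and we divide by that mass. The resulting vector $u$ and the set $P:=\{i:u_i>0\}$ satisfy
$$u(P)=1,\qquad\|u\|_1\le2,\qquad\|\Xi u\|_\infty\le\gamma.$$

*The distributions.* Let $v_0:=0$. For $j\ge1$, let $v_j\in\mathbb R^{\mathcal Y}$ equal $u$ on $G_j$ and vanish on $(G\setminus G_j)\cup H\cup S$. On the remaining labels set
$$v_j(z_i^\pm):=\pm v_j(F_i),\qquad v_j(z_0):=-v_j(G).$$
Then $v_j(\mathcal Y)=0$ and $\|v_j\|_1\le4(k+1)$. Put $\nu(y):=\sum_j|v_j(y)|$, so that $\nu(\mathcal Y)=o(\ell)$. The vectors
$$\mu_j:=\ell\,\mathbf 1_{\{a_j\}}+\mathbf 1_{S_j}+\nu+v_j,\qquad 0\le j\le r,$$
are nonnegative and have the common total $2\ell+\nu(\mathcal Y)$. Let $p_j$ be $\mu_j$ divided by this total. Property 1 follows.

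*The queries.* Call a set $A$ *neutral* if $\mu_j(A)$ does not depend on $j$. Let $\mathcal Q$ consist of all neutral sets and all *row queries* $H\cup R$, where $R$ is the copy in some $G_i$ of the support of a row of $\Xi$. For a row query,
$$\mu_j(H\cup R)=\ell+\nu(R)+v_j(R),\qquad|v_j(R)|\le\gamma.$$
This proves property 2 for large $K$. Properties 3 and 4 are proved in Appendix B. $\blacksquare$

## 6 Algorithms and Analysis

We state the upper bounds, followed by the lower bounds. Throughout, $\varepsilon,\delta\in(0,1/2)$ and $\Gamma:=d\ln(K/\varepsilon)+\ln(1/\delta)$.

**Theorem 6.1 (Upper bound below two).** *If $\mathcal Q$ is spanning, $d<\infty$ and $1\le r<K$, then*
$$m^{c_r}_{\mathcal Q}(\mathcal H;\varepsilon)=O\!\left(\frac{K^{K/r+1}\,d\log(K/\varepsilon)}{\varepsilon^2}\right),\qquad m^1_{\mathcal Q}(\mathcal H;\varepsilon,\delta)=O\!\left(\frac{K^{K+1}\,\Gamma}{\varepsilon^2}\right).$$

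**Theorem 6.2 (Upper bound from two on).** *If $D<\infty$ and $c\in[2,3]$, then a proper learner attains*
$$m^c_{\mathcal Q}(\mathcal H;\varepsilon,\delta)=O\!\left(\frac{\tau\,\Gamma}{\varepsilon\,(c-2+\varepsilon)}\right).$$

**Theorem 6.3 (Lower bound below two).** *Fix $r\ge1$, $c\ge1$, $\varepsilon$ and $\delta$. Let $\mathcal Q$ be the spanning, $\frac1{30}$-balanced family of Proposition 5.3, and let $\mathcal H$ consist of all $K$ functions on a single instance. Then $D=\Theta(\log K)$, and:*

1. *If $c+2\varepsilon<c_{r+1}$, then $m^c_{\mathcal Q}(\mathcal H;\varepsilon)\ge K^{(1-o(1))K/r}$.*
2. *If $r=1$ and $c+2\varepsilon<2$, then $m^c_{\mathcal Q}(\mathcal H;\varepsilon,\delta)\ge K^{(1-o(1))K}$.*

**Theorem 6.4 (Lower bounds without spanning).** *For every $n\ge1$ and every power of two $K\ge2$, there are a class and a $\frac13$-balanced family with $D=(n+1)\log_2K$ such that:*

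1. *If $c+2\varepsilon<2-2/K$, then $m^c_{\mathcal Q}(\mathcal H;\varepsilon)=\infty$.*
2. *If $c\in[2,3]$, $\varepsilon\le1/24$ and $K\ge4\varepsilon^{-4}$, then $m^c_{\mathcal Q}(\mathcal H;\varepsilon)=\Omega\bigl(D/(\varepsilon(c-2+\varepsilon))\bigr)$.*

Theorems 6.1 and 6.3 give Theorem 2.1 and its high-probability counterpart. Theorems 6.2 and 6.4, with the bounds on $d$ and $\tau$ from Section 4.2, give Theorem 2.2.

Both learners first use unlabeled instances to replace $\mathcal H$ by a finite subclass $\mathcal G$ of nearly the same optimal error (Lemma A.4). We condition on $\mathcal G$ and write $N:=|\mathcal G|$. We may assume $N\ge2$, and we let $g^*$ minimize $L$ over $\mathcal G$.

### 6.1 Proof of the upper bound below two

Keep $B$ and $\Lambda$ from Section 5.1. One round reveals any chosen entry $B_{iy}$ for the current label $y$, and an all-ones row needs no information. Duality turns Proposition 5.2 into an estimator that uses one such entry.

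**Lemma 6.5.** *For every distribution $\pi$ on $\mathcal Y$, there are a distribution $q^\pi$ on $\mathcal Y$ and a function $\psi^\pi\colon\mathcal Y\times[K]\times\{0,1\}\to[-5K\Lambda,5K\Lambda]$ such that*
$$\sum_a\pi_a\psi^\pi(a,i,b)\le0\qquad\text{for all }i,b,\tag{6.1}$$
$$\frac1K\sum_i\psi^\pi(a,i,B_{iy})\ge1-q^\pi(y)-c_r\mathbf 1\{y\ne a\}\qquad\text{for all }a,y.\tag{6.2}$$

**Proof.** For a distribution $q$ and vectors $\theta_a\in\mathbb R^K$ with $\|\theta_a\|_2\le\Lambda$, put $\bar\theta:=\sum_a\pi_a\theta_a$ and
$$f_a(y):=1-q(y)-c_r\mathbf 1\{y\ne a\}-\langle\theta_a-\bar\theta,B_y\rangle.$$
For any distributions $(p_a)$, with mean $\bar p=\sum_a\pi_ap_a$,
$$\sum_a\pi_a\langle p_a,f_a\rangle=1-\langle q,\bar p\rangle-c_r\sum_a\pi_a(1-p_a(a))-\sum_a\pi_a\langle\theta_a,B(p_a-\bar p)\rangle.$$
By Proposition 5.2, the minimum of this expression over $(q,\theta)$ is nonpositive.

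The expression is affine in $(q,\theta)$ and affine in $(p_a)$, and both domains are compact and convex. The minimax theorem therefore gives one pair $(q,\theta)$ that makes it nonpositive for all $(p_a)$. For that pair, the numbers $k_a:=\max_yf_a(y)$ satisfy $\sum_a\pi_ak_a\le0$.

Set $q^\pi:=q$ and $\psi^\pi(a,i,b):=k_a+K(\theta_a-\bar\theta)_i\,b$. Then (6.1) holds because $\sum_a\pi_a(\theta_a-\bar\theta)=0$, and (6.2) restates $k_a\ge f_a(y)$. Finally, $|\psi^\pi|\le2+2\Lambda\sqrt K+2\Lambda K\le5K\Lambda$. $\blacksquare$

**Proof of Theorem 6.1.** Run exponential weights over $\mathcal G$ (Fact A.2) for $m$ rounds. Let $\pi_{t,x}$ be the law of $g(x)$ when $g$ is drawn according to the weights in round $t$.

In round $t$, draw $i_t\in[K]$ uniformly and observe $B_{i_ty_t}$. Give each $g$ the gain $\psi^{\pi_{t,x_t}}(g(x_t),i_t,B_{i_ty_t})$. At the end, choose $t\in[m]$ uniformly and draw $\widehat h(x)\sim q^{\pi_{t,x}}$ for each $x$.

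By (6.1), the weighted average gain is nonpositive in every round. Hence the total gain of $g^*$ is at most $5K\Lambda\sqrt{2m\ln N}$. By (6.2), and since $(x_t,y_t)$ is independent of the weights in round $t$, the expected total gain of $g^*$ is at least $m(\mathbf EL(\widehat h)-c_rL(g^*))$. Therefore
$$\mathbf EL(\widehat h)\le c_rL(g^*)+5K\Lambda\sqrt{2\ln N/m}.$$
Apply Lemma A.4 with both parameters equal to $\varepsilon/8$. Then $\mathbf EL(g^*)\le\mathrm{opt}+\varepsilon/4$ and $\ln N=O(d\log(K/\varepsilon))$. Lemma 5.1 gives $K^2\Lambda^2=O(K^{K/r+1})$, and the first bound follows.

For the second bound, note that $K(B^{-1})_{g(x),i}B_{iy}$, with $i$ uniform, is an unbiased estimate of $\mathbf 1\{g(x)=y\}$. Its square is at most $K^2\sigma_1^{-2}\le eK^{K+1}$. Return the $g\in\mathcal G$ with the largest average estimate, and apply Hoeffding's inequality, a union bound and Lemma A.4. $\blacksquare$

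### 6.2 Proof of the upper bound from two on

**The random-path algorithm.** For each $x$, fix a tree $T_x$ of depth at most $\tau$ that identifies $\mathcal H(x)$. The learner keeps a weight on each unordered pair $e=\{g,g'\}$ of distinct members of $\mathcal G$. A pair is *active* at $x$ if its two labels $g(x)$ and $g'(x)$ differ.

**Algorithm 1 (Comparisons along a random path).** The inputs are $\mathcal G$, $m$ and $\lambda\in(0,1/10]$. Start with $w_1(e)=1$ for all pairs. For $t=1,\dots,m$:

1. Observe $x_t$. For each node $u$ of $T_{x_t}$, let $W(u)$ be the total weight of the active pairs whose labels both reach $u$.
2. Draw a root-to-leaf path, moving from $u$ to its child $u_j$ with probability $W(u_j)/(W(u_0)+W(u_1))$. Use a fair coin if the denominator is zero.
3. Assign each active pair to the last node of the path reached by both its labels. This node is internal, since $T_{x_t}$ identifies $\mathcal H(x_t)$.
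4. Draw a depth uniformly from $\{0,\dots,\tau-1\}$. If the path has an internal node $u$ at that depth, ask $A_u$ and call the pairs assigned to $u$ *tested*. Otherwise ask any query and test no pair.
5. Let $n_t(e)$ indicate that $e$ is tested. Let $s_t(g,g')$ indicate that $\{g,g'\}$ is tested and $\mathbf 1\{g(x_t)\in A_u\}\ne b_t$. For $e=\{g,g'\}$, set
$$z_t(e):=n_t(e)-s_t(g,g')-s_t(g',g),\qquad w_{t+1}(e):=w_t(e)\bigl(1+\lambda z_t(e)\bigr).$$

Return a minimizer $\widehat g$ of $g\mapsto\max_{g'\ne g}\sum_ts_t(g,g')$.

**One round.** For a tested pair, $z_t$ equals $1$, $0$ or $-1$ according as the response refutes neither member, one member, or both. Define
$$\Delta(g,g'):=\Pr[g(X)\ne g'(X)],\qquad M(g,g'):=\Pr[g(X)\ne g'(X),\ Y\ne g(X)],$$
and let $\mathbf E_t$ denote expectation given the rounds before $t$.

**Lemma 6.6.** *For every round and every pair,*
$$\mathbf E_t\,n_t(\{g,g'\})=\frac{\Delta(g,g')}\tau,\qquad\mathbf E_t\,s_t(g,g')\le\frac{M(g,g')}\tau,\qquad\mathbf E_t\sum_ew_t(e)z_t(e)=0.$$

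**Proof.** Given $(x_t,y_t)$ and the path, each active pair is tested with probability $1/\tau$. A response can refute $g$ only if $y_t\ne g(x_t)$. This proves the first two claims.

For the third, condition on $(x_t,y_t)$, the chosen depth, and the path down to that depth. If no internal node is selected, the sum is zero. Otherwise the node $u$ and the response $b$ are determined, while the next step of the path is still random.

Pairs whose labels separate at $u$ have $z_t=0$. If the path moves to $u_b$, the other tested pairs have both labels in $u_{1-b}$, and they contribute $-W(u_{1-b})$. If it moves to $u_{1-b}$, they have both labels in $u_b$ and contribute $W(u_b)$. The expectation is
$$\frac{-W(u_b)W(u_{1-b})+W(u_{1-b})W(u_b)}{W(u_0)+W(u_1)}=0.$$
When the denominator vanishes, so do both contributions. $\blacksquare$

**From comparisons to error.** The total weight is therefore a martingale. This forces each pair to collect nearly one refutation per test, or more.

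**Lemma 6.7.** *Let $\omega:=\ln(3N^2/\delta)$ and $\zeta:=\tau\omega/(\lambda m)$. With probability at least $1-\delta$,*
$$L(\widehat g)\le(2+8\lambda)L(g^*)+6\zeta.$$

**Proof.** By Lemma 6.6,
$$\mathbf E\prod_t(1+\lambda s_t)\le e^{\lambda mM/\tau},\qquad\mathbf E\prod_t(1-\lambda n_t)\le e^{-\lambda m\Delta/\tau},\qquad\mathbf E\sum_ew_{m+1}(e)=\binom N2,$$
where the first two bounds hold for each pair. By Markov's inequality and a union bound, with probability at least $1-\delta$, each of these products is at most $e^\omega$ times its stated bound and every final weight is at most $e^\omega$.

Put $\widehat M:=\frac\tau m\sum_ts_t$ and $\widehat\Delta:=\frac\tau m\sum_tn_t$. Take logarithms, using $z_t^2\le n_t$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. For all $g\ne g'$ we obtain
$$\begin{aligned}(1-\lambda)\widehat M(g,g')&\le M(g,g')+\zeta,\\ \Delta(g,g')&\le(1+\lambda)\widehat\Delta(g,g')+\zeta,\\ (1-\lambda)\widehat\Delta(g,g')&\le\widehat M(g,g')+\widehat M(g',g)+\zeta.\end{aligned}\tag{6.3}$$

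Assume $\widehat g\ne g^*$, since otherwise the claim is immediate. Write $\eta:=L(g^*)$ and $a:=M(g^*,\widehat g)\le\eta$. The choice of $\widehat g$ and the first line of (6.3) give
$$\widehat M(\widehat g,g^*)\le\max_{g\ne g^*}\widehat M(g^*,g)\le\frac{\eta+\zeta}{1-\lambda},\qquad\widehat M(g^*,\widehat g)\le\frac{a+\zeta}{1-\lambda}.$$
The other two lines then yield
$$\Delta(\widehat g,g^*)\le\frac{1+\lambda}{(1-\lambda)^2}(\eta+a+3\zeta)+\zeta\le(1+4\lambda)(\eta+a)+6\zeta.$$
The event that $\widehat g$ and $g^*$ agree and are both wrong has probability $\eta-a$. Thus
$$L(\widehat g)\le\Delta(\widehat g,g^*)+\eta-a\le(2+8\lambda)\eta+6\zeta.\qquad\blacksquare$$

**Proof of Theorem 6.2.** Apply Lemma A.4 with parameters $(\varepsilon/10,\delta/2)$. Apply Lemma 6.7 with failure probability $\delta/2$ and
$$\lambda:=\frac{c-2+\varepsilon}{40},\qquad m:=\Bigl\lceil\frac{12\tau\omega}{\lambda\varepsilon}\Bigr\rceil.$$
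Here $\omega=O(\Gamma)$, so the total sample size is as claimed. With probability at least $1-\delta$,
$$L(\widehat g)\le cL(g^*)+\varepsilon/5+\varepsilon/2\le c\cdot\mathrm{opt}+\varepsilon.\qquad\blacksquare$$

### 6.3 Proofs of the lower bounds

**Proof of Theorem 6.3.** On a single instance, $D=\max_C\rho(C)$. Fact 4.2 and balance give $\log_2K\le D\le\lceil30\ln K\rceil$.

Consider any learner that uses $m\le\gamma^{-2}/K$ rounds, and let the label have law $p_j$. Then $\mathrm{opt}=\frac12+o(1)$, so the permitted error is $(c+2\varepsilon)/2+o(1)$.

We use the inequality
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}.$$
By property 2 of Proposition 5.3, the responses to any query under $p_j$ and $p_0$ have divergence at most $9\gamma^2/2$. By the chain rule, the divergence between the full transcripts is $O(1/K)$. Let $q$ be the law of the output label under $p_0$. Pinsker's inequality shows that its law under each $p_j$ is within $o(1)$ of $q$ in total variation.

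Choose $j$ with $q(a_j)\le1/(r+1)$. Under $p_j$, the output $a_j$ has error $\frac12+o(1)$ and every other output has error $1-o(1)$. The expected error is therefore at least
$$1-\frac1{2(r+1)}-o(1)=\frac{c_{r+1}}2-o(1).$$
For large $K$, this violates the guarantee in part 1. For $r=1$, the error is $1-o(1)$ with probability at least $\frac12-o(1)>\delta$, which violates the guarantee in part 2. Both claims follow because $\gamma^{-2}/K\ge K^{(1-o(1))K/r}$. $\blacksquare$

**Proof of Theorem 6.4.** Group the labels into pairs $\{y,\bar y\}$. Let $\mathcal Q$ consist of the sets containing exactly one label from each pair. This family splits any $C$ into parts of sizes $\lfloor|C|/2\rfloor$ and $\lceil|C|/2\rceil$: pairs inside $C$ split evenly, and the other labels of $C$ can be placed freely. Hence $\mathcal Q$ is $\frac13$-balanced and $\rho(C)\le\log_2K$.

Let $\mathcal X=\{0,\dots,n\}$ and $\mathcal H=\mathcal Y^{\mathcal X}$. By Fact 4.2, $D=(n+1)\log_2K$.

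Fix $\alpha,b\in[0,1]$ and draw independent uniform labels $U_1,\dots,U_n$. Instance $0$ has mass $1-\alpha$ and a fixed label. Each instance $i\ge1$ has mass $\alpha/n$. Its label is $U_i$ with probability $(1+b)/2$ and $\bar U_i$ otherwise. Thus $\mathrm{opt}=\alpha(1-b)/2$, and every response at $i$ has mean $(1\pm b)/2$.

For part 1, take $\alpha=1$ and $b=0$. The responses are fair coins independent of $U$. Every learner has average error $1-1/K$, while $\mathrm{opt}=1/2$.

For part 2, put $\theta:=c-2+8\varepsilon\le4/3$, $b:=3\theta/4$ and $\alpha:=8\varepsilon/\theta$. Then
$$c\cdot\mathrm{opt}+\varepsilon\le\alpha\bigl(1-b+\theta/2+\theta/8\bigr)=\alpha(1-\theta/8).$$
Let $E_i$ be the event $\widehat h(i)\in\{U_i,\bar U_i\}$. Outside $E_i$, the prediction at $i$ is always wrong. A successful learner therefore has $\Pr[E_i]\ge\theta/8\ge\varepsilon$ for some $i$.

Compare this experiment with the one in which the responses at $i$ are replaced by fair coins. There $E_i$ has probability $2/K$. The likelihood ratio has one factor $1\pm b$ for each visit to $i$, so its second moment in the modified experiment is $(1+\alpha b^2/n)^m$. By Cauchy–Schwarz,
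$$\varepsilon^2\le\frac2K\exp(m\alpha b^2/n).$$
Since $K\varepsilon^2/2\ge\sqrt K$ and $\alpha b^2=9\varepsilon\theta/2$, we obtain $m\ge n\ln K/(9\varepsilon\theta)$. The claim follows from $\theta\le8(c-2+\varepsilon)$. $\blacksquare$

## 7 Discussion

A general agnostic bound polynomial in $D$, $\log K$ and $1/\varepsilon$ exists exactly when $c\ge2$. Below two, the worst-case cost for spanning families is set by the small singular values of a query matrix, and balance does not control these. Allowing factor $2-1/r$ lets the learner disregard the $r-1$ smallest, which produces the staircase.

Our results are worst-case statements, and they do not characterize the agnostic sample complexity of an individual pair $(\mathcal H,\mathcal Q)$. For unbalanced families and $c\ge2$, our bounds differ by a factor of $D$, as do the realizable bounds of Hutton et al. We also leave open the sharp behavior when $r$ grows with $K$, and the running time needed to achieve factor two.

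## Appendix A. Background

**Fact A.1 (Alon and Vu, 1997).** *Let $\chi_n$ be the largest modulus of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$. Then $\chi_n=n^{(1/2+o(1))n}$.*

**Fact A.2 (Exponential weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *Consider $N$ experts and $m$ rounds of gains in $[-R,R]$. Exponential weights chooses distributions over the experts, each depending only on earlier gains, such that on every sequence each expert's total gain exceeds the sum of the weighted average gains by at most $R\sqrt{2m\ln N}$.*

The Natarajan dimension $d$ is the largest $n$ such that some restriction $\mathcal H|_{x_{1:n}}$ contains a product of $n$ two-element sets.

**Fact A.3 (Haussler and Long, 1995; Blumer et al., 1989).** *On $n\ge d$ instances, $\mathcal H$ realizes at most $\Phi(n):=(enK^2/d)^d$ label vectors. Fix $h^\circ\in\mathcal H$ and draw $n\ge\max\{d,8/\alpha\}$ independent instances. The probability that some $h\in\mathcal H$ agrees with $h^\circ$ on all of them, yet disagrees with it on mass greater than $\alpha$, is at most $2\Phi(2n)2^{-\alpha n/2}$.*

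**Lemma A.4 (Reduction to a finite class).** *From $O(\Gamma/\varepsilon)$ unlabeled instances one can construct $\mathcal G\subseteq\mathcal H$ with $\ln|\mathcal G|=O(\Gamma)$ such that $\min_{g\in\mathcal G}L(g)\le\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Draw $n=\lceil C\Gamma/\varepsilon\rceil$ instances and keep one hypothesis for each realized label vector. Since $d\ln(\Gamma/d)\le\Gamma$, we have $\ln\Phi(2n)=O(\Gamma\ln C)$ for $C\ge2$. This bounds $|\mathcal G|$.

Fix $h^\circ$ with $L(h^\circ)\le\mathrm{opt}+\varepsilon/2$. For a large enough constant $C$, Fact A.3 shows that with probability at least $1-\delta$, the representative of $h^\circ$ differs from it on mass at most $\varepsilon/2$. $\blacksquare$

## Appendix B. Proofs for the Ill-Conditioned Family

We complete the proof of Proposition 5.3. The following sets are neutral.

- **(N1)** For $I\subseteq\{0,\dots,r\}$, the set $\{a_j:j\in I\}\cup\bigcup_{j\notin I}S_j$. Every $\mu_j$ gives it mass $\ell$.
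- **(N2)** Any subset of $S$ with equally many labels in each block.
- **(N3)** The sets $F_i\cup\{z_i^-\}$, any union of pairs $\{z_i^+,z_i^-\}$, the set $G\cup\{z_0\}$, and any singleton in $G\setminus\bigcup_jG_j$. These avoid $H\cup S$, and every $v_j$ sums to zero on them.
- **(N4)** For $j\ge1$, the copy $P_j\subseteq G_j$ of $P$, together with one label from each block $S_i$ with $i\ne j$. Since $u(P)=1$, each of $\mu_0,\dots,\mu_r$ gives it mass $\nu(P_j)+1$.

### B.1 The family is spanning

Suppose that $w\in\mathbb R^{\mathcal Y}$ satisfies $w(A)=0$ for all $A\in\mathcal Q$. We show that $w=0$.

By (N1), $w(H)=0$. The row queries then give $\Xi\,w|_{G_j}=0$, so $w$ vanishes on each $G_j$. The sets in (N3) now show, in turn, that $w$ vanishes on the rest of $G$, on each $z_i^-$, on each $z_i^+$, and on $z_0$.

Choose any $y_i\in S_i$ for $0\le i\le r$. By (N2), $\sum_iw(y_i)=0$. By (N4), $\sum_{i\ne j}w(y_i)=0$ for each $j\ge1$. Hence $w(y_j)=0$ for $j\ge1$, and then $w(y_0)=0$. So $w$ vanishes on $S$. Finally, (N1) with $I=\{j\}$ gives $w(a_j)=0$. $\blacksquare$

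### B.2 The family is balanced

A spanning family separates every pair of labels, which settles the case $|C|\le10$. Otherwise, one of the five parts meets $C$ in a set $C'$ of size $t\ge|C|/5$. Then $t\ge3$, so this part is not $\{z_0\}$. It suffices to find a query that leaves at least $t/6$ labels of $C'$ on each side.

If $C'\subseteq H$, the sets (N1) realize every subset of $C'$.

If $C'\subseteq S$, group the labels of each block into pairs, which is possible because $\ell$ is even. Any choice of one label per pair is of type (N2). Some such choice contains exactly $\lfloor t/2\rfloor$ labels of $C'$.

If $C'\subseteq Z$, add the pairs $\{z_i^+,z_i^-\}$ one at a time. Each step covers at most two new labels of $C'$. Hence some union leaves at least $t/2-1\ge t/6$ labels on each side.

If $C'\subseteq G$, then by averaging some $F_i$ separates at least a third of the pairs in $C'$. The size $s\ge1$ of its smaller side satisfies
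$$s(t-1)\ge s(t-s)\ge t(t-1)/6.$$
Thus $s\ge t/6$, and the query $F_i\cup\{z_i^-\}$ is as required. $\blacksquare$
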